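\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\vt}{\vartheta}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\begin{document}

\title{\bf Testing the functional form of linear mixed effects models without normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The design matrices of a linear mixed effects model (LMM) can be checked by summing residuals in the order of the individual predicted values. The limit theorem of Blagus and Peterlin for this cusum process assumes normal errors, and so do its recent extensions to nested and crossed designs. We show that the process needs this assumption: with a random intercept and a continuous random slope, every non-normal error law with finite moments makes the test reject a correct model with probability tending to one. We then remove the assumption by replacing each indicator with its linear Hermite projection. For independent clusters, the new process and its sign-flipped copies have the same Gaussian limit whenever the mean and covariance are correctly specified, with all parameters estimated. For nested and crossed designs we obtain a single test that is exact under normal errors and asymptotically valid under every error law with a finite fourth moment. No local power has to be given up. Under normal local alternatives in the single-level model, the original process is asymptotically the new one plus independent noise, and the limiting Pitman efficiency of the new Kolmogorov--Smirnov test exceeds one in every direction that the original detects.
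\end{abstract}

\section{Introduction}

Consider the linear mixed effects model (LMM) of \citet{LW},
\begin{equation}\label{mod}
y=X\beta+Zb+\epsilon,
\end{equation}
where $y$ is an $N$-vector of outcomes, $X$ and $Z$ are the design matrices of the fixed effects $\beta$ and of the random effects $b$, and $\epsilon$ is noise with covariance $\sigma^2I$. The vector $b$ has one subvector for each level of each grouping factor. Its covariance matrix $\mathcal D$ is block diagonal, with the same block for all levels of one factor. The parameter $\vt$ collects $\beta$, the distinct blocks and $\sigma^2$, and $V(\vt)=Z\mathcal DZ^T+\sigma^2I$. The model is \emph{single-level} if there is one factor, whose levels are the clusters $i=1,\ldots,n$, of sizes $n_i$. That the functional form of (\ref{mod}) is correct is a statement about two moments,
$$H_0:\quad E(y)=X\beta_0\ \mbox{ and }\ \var(y)=V(\vt_0)\ \mbox{ for some }\vt_0.$$

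Cumulative sums (cusums) of residuals were brought to mixed models by \citet{PL}, whose tests address the mean. To check $Z$ as well, \citet{BP} ordered transformed residuals $r_j$ by the \emph{individual} predicted values $\hat y_j$, which contain the predicted random effects:
\begin{equation}\label{W}
W_N(t)=\frac1{\sqrt N}\sum_{j=1}^N r_j\,I(\hat y_j\le t).
\end{equation}
Their main result (Theorems 5 and 6) gives a common Gaussian limit for this process and its resampled copies. It is proved for single-level models with normal outcomes and known variance parameters. \citet{PKB} developed a smoothed version, calibrated with one multiplier per cluster. The most general results known to us are those of \citet{Pa,Pb}. They allow nested and crossed factors, estimated variances and any law of $b$, and they include an exact test based on rotating the residuals. Whenever the ordering contains predicted random effects, however, they assume normal (for the exact test, spherically symmetric) errors. Other errors are covered for the ordering by $X\hat\beta$ \citep[Theorems 2 and 4]{Pa}, along which a wrong $Z$ produces no drift. The obstacle, noted in \citet[Section 5.1]{Pa}, is that residuals and predictions are uncorrelated but need not be independent.

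We propose to base the test on
\begin{equation}\label{L}
L_N(t)=\frac1{\sqrt N}\sum_{j=1}^N r_j\left\{\Phi\Big(\frac{t-x_j^T\hat\beta}{\hat s_j}\Big)-\frac{\hat u_j}{\hat s_j}\,\phi\Big(\frac{t-x_j^T\hat\beta}{\hat s_j}\Big)\right\}.
\end{equation}
Here $\hat y_j=x_j^T\hat\beta+\hat u_j$, $\hat s_j$ is the fitted standard deviation of the predicted random part $\hat u_j$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. The braces contain the first two terms of the Hermite expansion of the indicator in (\ref{W}), so $L_N$ is plotted and read like $W_N$. We prove the following.
\begin{itemize}
\item The process has to be changed. Outside a special class of designs, $W_N$ is centred under $H_0$ only if the errors are normal (Theorem \ref{fail}). The change (\ref{L}) is the only one that restores centring and keeps the local signal (Theorem \ref{unique}).
\item For $L_N$, the limit theorem of \citet{BP} holds without normality, without independence inside clusters, and with estimated variances (Theorem \ref{single}).
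\item In nested and crossed designs, $L_N$ gives a test that keeps the exactness of \citet{Pb} and is also asymptotically valid for non-normal errors, even if the groups stay small (Theorem \ref{general}).
\item In the normal single-level model, $W_N-L_N$ is asymptotically pure noise, and removing it improves efficiency (Theorem \ref{power}).
\end{itemize}

We first fix the notation and compare the two processes. We then describe the null approximations, establish their validity, and study alternatives. A discussion closes the main text, and all proofs follow it as supplementary information.

\section{Notation, definitions and estimation}

The subscripts $j,l$ refer to observations, and $i$ to the block of a vector or matrix that belongs to cluster $i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $\circ$ for the entrywise product. The constants $c,C>0$ do not depend on $N$. Put $\xi=y-X\beta_0$ and, for any $\vt$,
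$$B=I-\sigma^2V^{-1},\qquad u=B(y-X\beta),\qquad s_j^2=(BVB)_{jj}.$$
Thus $u$ is the best linear predictor of $Zb$. Define
\begin{gather*}
a_j(t)=\Phi\Big(\frac{t-x_j^T\beta}{s_j}\Big),\qquad \dot a_j(t)=-\frac1{s_j}\phi\Big(\frac{t-x_j^T\beta}{s_j}\Big),\\
g_j(t)=a_j(t)+\dot a_j(t)u_j,\qquad \chi_j(t)=I(x_j^T\beta+u_j\le t).
\end{gather*}
A hat means evaluation at the estimator $\hat\vt$, and $e=y-X\hat\beta$.

Let $Q$ and $R$ be the orthogonal projections onto $(\im Z)^\perp$ and $(\im[X,Z])^\perp$. For every $\vt$,
\begin{equation}\label{orth}
VQ=\sigma^2Q,\qquad VR=\sigma^2R,\qquad BQ=BR=0.
\end{equation}
We consider the residuals $r=Qe$ and $r=Ry$. The processes are $W_N=N^{-1/2}r^T\hat\chi$ and $L_N=N^{-1/2}r^T\hat g$, with a superscript $Q$ or $R$ where the choice matters. Up to a scalar factor, $W_N^R$ is the process of \citet{Pa,Pb}, and $W_N^Q$ is that of \citet{BP} with their transformation in its limiting form. Indeed, with $\Omega=Z\mathcal DZ^T$ that transformation is
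$$\sigma^2V^{-1}-\sigma^2V^{-1}\Omega(\Omega V^{-1}\Omega)^+\Omega V^{-1}.$$
It equals $Q$, as one sees on the eigenvectors of $\Omega$, and their weight $V^{-1/2}$ acts on $\im Q$ as $1/\sigma$.

The paths of $L_N$ lie in the separable Hilbert space $\HH$ of absolutely continuous functions with $f(-\infty)=0$ and $\|f\|^2=\int f'(t)^2(1+t^2)\,dt<\infty$. Since $\|f\|_\infty\le\sqrt\pi\|f\|$, weak convergence in $\HH$ implies weak convergence in $D[-\infty,\infty]$. We write $\dBL$ for the bounded Lipschitz distance between laws on $\HH$, and $\mathcal N(0,K)$ for the centred Gaussian law with covariance operator $K$.

The following is assumed throughout.
\begin{itemize}
\item[(D)] The dimension of $\vt$ is fixed. The rows of $X$ have norms at most $C$, and those of $Z$ have norms in $[c,C]$. The estimator $\hat\vt$ takes values in a compact convex set $\Theta$ on which $\sigma^2>0$ and $\mathcal D$ is positive definite.
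\end{itemize}
The lower bound holds in any model with a random intercept. An estimate outside $\Theta$ is replaced by the nearest point of $\Theta$. For single-level models we use one of two further assumptions.
\begin{itemize}
\item[(S)] The clusters are independent, $n_i\le C$, the variables $|\xi_i|^4$ are uniformly integrable, and $X^TX\succeq cNI$. The point $\vt_0$ is interior to $\Theta$, the variance estimators are consistent, and $\hat\beta$ is the corresponding generalized least squares estimator.
\item[(I)] The pairs $(\mathcal X_i,y_i)$ are i.i.d., where $\mathcal X_i$ comprises $n_i$, $X_i$, $Z_i$ and any omitted covariates. Moreover $n_i\le C$, $E|y_i|^4<\infty$, $E(X_i^TX_i)$ is nonsingular, and $\im Z_i$ contains the vector of ones. Under $H_0$, read conditionally on the designs, $\vt_0$ and $\hat\vt$ are as in (S).
\end{itemize}
Assumption (I) serves only to compare $L_N$ with $W_N$ and to study alternatives.

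\section{Two aspects of the cusum process: functional form and error distribution}

The process $W_N$ responds to the shape of the error law as well as to the functional form. The next result says exactly when. It is in the spirit of the characterizations of normality by constant regression in \citet{KLR}.

\begin{theorem}\label{fail}
Assume (I) and $H_0$. Let the errors be i.i.d., let errors, random effects and designs be independent, and let the errors and random effects have finite moments of all orders. Put $\mu_0(t)=E\{\chi_i(t)^TQ_i\xi_i\}$, evaluated at $\vt_0$. Then $\mu_0\equiv0$ if and only if the errors are normal or $\im Z_i$ is almost surely closed under entrywise products.

In every other case, $P(\|W_N\|_\infty\ge c\sqrt N)\to1$ for some $c>0$. If $\|W_N\|_\infty$ is then ranked among $M$ copies obtained by cluster sign-flips or by rotations (Section \ref{approx}), the $p$-value equals $1/(M+1)$ with probability tending to one.
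\end{theorem}

A random intercept alone gives a space closed under products. A random intercept with a random slope on a covariate taking three or more values in a cluster does not. Example II of \citet{BP}, which has gamma errors, is of the second kind, so the good size reported there for $n\le75$ does not mean that the process is centred.

We now isolate the part of $W_N$ that concerns the functional form. Let $W^0$ and $L^0$ be the two processes with $\vt_0$ in place of $\hat\vt$, viewed as functions of $\xi$. Let $E_{\delta,\Delta}$ denote expectation under $\xi\sim\mathcal N(\delta,V(\vt_0)+\Delta)$.

\begin{theorem}\label{unique}
For every design, every $N$, every $t$ and either residual:
\begin{itemize}
\item[(i)] $EL^0(t)=0$ under every law of $\xi$ with mean $0$ and covariance $V(\vt_0)$;
\item[(ii)] $E_{\delta,\Delta}L^0(t)$ and $E_{\delta,\Delta}W^0(t)$ have the same derivative at $(\delta,\Delta)=(0,0)$;
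\item[(iii)] $L^0(t)$ is the only function of $\xi$ with properties (i) and (ii);
\item[(iv)] under $E_{0,0}$, the processes $L^0$ and $W^0-L^0$ are uncorrelated.
\end{itemize}
\end{theorem}

\section{Approximating the null distribution of the proposed process}\label{approx}

Let $T$ be a continuous norm on $\HH$. Examples are the Kolmogorov--Smirnov (KS) statistic $\|f\|_\infty$ and the Cram\'er--von Mises statistic $(\int f^2w)^{1/2}$ with a fixed positive integrable weight $w$. Fix the number $M$ of copies and put $\alpha_M=\lfloor\alpha(M+1)\rfloor/(M+1)$. Neither procedure below refits the model.

\paragraph{Sign-flipping.} For a single-level model let $\hat\Gamma=N^{-1}X^TQ\hat g$, $\hat\Sigma=N^{-1}X^T\hat V^{-1}X$ and
$$\hat\psi_i=\hat g_i^TQ_ie_i-\hat\Gamma^T\hat\Sigma^{-1}X_i^T\hat V_i^{-1}e_i.$$
With independent fair signs $\omega_i^m$, define
$$L_N^{Q,m}=\frac1{\sqrt N}\sum_{i=1}^n\omega_i^m\hat\psi_i,\qquad p^Q=\frac{1+\sum_{m=1}^MI\{T(L_N^{Q,m})\ge T(L_N^Q)\}}{M+1}.$$
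With $\hat\chi$ in place of $\hat g$, this is the multiplier scheme of \citet{PL} as used by \citet{BP}.

\paragraph{Rotation.} With several factors there may be no independent clusters. We then take $r=Ry$, assume $R\ne0$, and estimate the cumulants $\kappa_2,\kappa_3,\kappa_4$ of the errors by
$$\hat\kappa_2=\frac{|r|^2}{\tr R},\quad \hat\kappa_3=\frac{\sum_j(r_j^2-\hat\kappa_2R_{jj})e_j}{\sum_jR_{jj}^2},\quad \hat\kappa_4=\frac{\sum_jr_j^4-3\hat\kappa_2^2\sum_jR_{jj}^2}{\sum_{j,l}R_{jl}^4}.$$
The last estimator goes back to \citet{An}. The unprojected factor $e_j$ in $\hat\kappa_3$ is needed because $r$ may carry no information on skewness, for example with groups of size two. \citet{KSS} use unprojected outcomes in a similar way. With $\hat v=R\hat g$ and $\hat d=(R\circ\hat B)\dot a(\hat\vt)$, put
$$\hat K=\frac1N\sum_{j}\Big\{\hat\kappa_2\,\hat v_j\otimes\hat v_j+\hat\kappa_3(\hat v_j\otimes\hat d_j+\hat d_j\otimes\hat v_j)+\hat\kappa_4\,\hat d_j\otimes\hat d_j\Big\}.$$
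Let $\hat K_+$ be the positive part of this finite-rank operator. Let $q(y)$ be the probability, given $y$, that $T(G)\ge T(L_N^R)$ for $G\sim\mathcal N(0,\hat K_+)$. For independent $\zeta^m\sim\mathcal N(0,I_N)$, define
$$y^m=(I-R)y+\frac{|Ry|}{|R\zeta^m|}R\zeta^m,\qquad p^R=\frac{1+\sum_{m=1}^MI\{q(y^m)\le q(y)\}}{M+1}.$$
The rotations are those of \citet{La} and \citet{Pb}. They do not reproduce the covariance of $L_N^R$ under non-normal errors, which is why we rank $q$ and not $T$. This is the prepivoting of \citet{Be}, applied to permutation tests by \citet{CR}.

\section{Asymptotic convergence of the process under $H_0$}

We begin with the model of \citet{BP}. At $\vt_0$, put $\Gamma=N^{-1}X^TQa$, $\Sigma=N^{-1}X^TV^{-1}X$ and
$$\psi_i=g_i^TQ_i\xi_i-\Gamma^T\Sigma^{-1}X_i^TV_i^{-1}\xi_i,\qquad K_N^Q=\frac1N\sum_iE(\psi_i\otimes\psi_i).$$

\begin{theorem}\label{single}
Under $H_0$ and (S),
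$$\dBL\{\mathcal L(L_N^Q),\mathcal N(0,K_N^Q)\}\to0,\qquad \dBL\{\mathcal L(L_N^{Q,m}\mid y),\mathcal N(0,K_N^Q)\}\to_P0.$$
If $\liminf\tr K_N^Q>0$, then $P(p^Q\le\alpha)\to\alpha_M$ for every $\alpha\in(0,1)$.
\end{theorem}

The laws of the $\xi_i$ may differ between clusters, and no rate is required of the variance estimators. The trace condition excludes designs in which the process vanishes in the limit.

For any number of nested or crossed factors we assume the following.
\begin{itemize}
\item[(G1)] The errors are i.i.d.\ from a fixed law with mean zero, positive variance and a finite fourth moment. They are independent of $b$.
\item[(G2)] The subvectors of $b$ are independent. Those of one factor have a fixed common law with mean zero and finite variance.
\item[(G3)] $\tr R\ge cN$ and $\rho_N:=\max_j\sum_l|R_{jl}|=o(\sqrt N)$.
\item[(G4)] $\hat\vt-\vt_N\to_P0$ for some $\Theta$-valued function $\vt_N$ of $b$ whose fixed effects part satisfies $X(\beta_N-\beta_0)=Z\gamma_N$ with $|\gamma_N|=O_P(1)$.
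\end{itemize}
One always has $\rho_N\le\sqrt N$, so the second part of (G3) excludes only the extreme case. By the Cauchy--Schwarz inequality it holds if the groups of one factor have size $o(N)$ and the other columns of $[X,Z]$, projected off that factor, have uniformly vanishing leverages. Every consistent estimator satisfies (G4) with $\vt_N=\vt_0$. The extra freedom is meant for factors with few levels, whose realized effects do not average out. Let $K_N^R$ be the conditional covariance operator of $N^{-1/2}\epsilon^TRg(\vt_N)$ given $b$.

\begin{theorem}\label{general}
Let (\ref{mod}) hold, and let $\hat\vt$ be a function of $(I-R)y$ and $|Ry|$.
\begin{itemize}
\item[(i)] If $\epsilon\sim\mathcal N(0,\sigma_0^2I)$ is independent of $b$, then $P(p^R\le\alpha)\le\alpha_M$ for every $N$ and every law of $b$.
\item[(ii)] Under (G1)--(G4),
$$\dBL\{\mathcal L(L_N^R\mid b),\mathcal N(0,K_N^R)\}\to_P0,\qquad\|\hat K_+-K_N^R\|_1\to_P0.$$
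If also $1/\tr K_N^R=O_P(1)$, then $P\{q(y)\le\alpha\}\to\alpha$ and $P(p^R\le\alpha)\to\alpha_M$ for every $\alpha\in(0,1)$.
\end{itemize}
\end{theorem}

By (\ref{orth}), the maximum likelihood and restricted maximum likelihood estimators are functions of this kind. That observation and the argument for (i) are taken from \citet{Pb}. The new statement is that the same test satisfies (ii).

\section{Power and consistency under alternative hypotheses}

We compare the processes under normality, where both are valid. Assume (I) and, conditionally on the designs,
\begin{equation}\label{local}
y_i\sim\mathcal N\big(X_i\beta_0+hn^{-1/2}\delta(\mathcal X_i),\ V_i(\vt_0)+hn^{-1/2}\Delta(\mathcal X_i)\big),
\end{equation}
where $h\ge0$, the functions $\delta$ and $\Delta=\Delta^T$ are bounded, and $\hat\vt$ is as in (S) when $h=0$. This covers mis-specification of the fixed part, of the random part, and of both.

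Fix a power $\gamma\in(0,1)$. Let $h_L(\alpha)$ and $h_W(\alpha)$ be the smallest $h$ at which the KS tests based on $L_N$ and $W_N$ have limiting power $\gamma$, each with the critical value of its limiting null law. Following \citet{Wi}, we compare them as $\alpha\to0$.

\begin{theorem}\label{power}
\begin{itemize}
\item[(i)] Under (\ref{local}) and for either residual, weakly in $\ell^\infty(\mathbb R)^2$,
$$(L_N,\,W_N)\Rightarrow(G+h\mu,\ G+h\mu+G^\perp).$$
Here $G$ and $G^\perp$ are independent centred Gaussian processes whose laws do not depend on $(h,\delta,\Delta)$, and $\mu$ is deterministic and linear in $(\delta,\Delta)$.
\item[(ii)] For every direction $(\delta,\Delta)$ with $\mu\ne0$,
$$\lim_{\alpha\to0}\frac{h_W(\alpha)^2}{h_L(\alpha)^2}=\frac{\sup_t\{\var G(t)+\var G^\perp(t)\}}{\sup_t\var G(t)}>1.$$
\item[(iii)] Simulate $M+1$ normal samples from the fitted model and compute $W^0-L^0$ from each, with $\hat\vt$ as the true value. Add these processes to $L_N^Q,L_N^{Q,1},\ldots,L_N^{Q,M}$. Provided the limit of $L_N^Q$ is non-zero, the resulting KS test has limiting size $\alpha_M$ under every law satisfying (I) and $H_0$. Under (\ref{local}) it has, at every level, the same limiting power as the test that ranks $\|W_N^Q\|_\infty$ among $M$ draws from its limiting null law.
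\end{itemize}
\end{theorem}

We do not recommend adding noise in practice. Part (iii) shows that the whole local power function of the original test is attainable without assuming normality.

The gain in (ii) can be large. Take clusters of size two, a random intercept, the mean $\beta_1+\beta_2x$ with $x=\pm1$ in each cluster, and $r=Ry$. Then $s_j\equiv s$. Put $\lambda=|\beta_2|/s>0$, $\tau=(t-\beta_1)/s$ and $p_\tau=\Phi(\tau+\lambda)-\Phi(\tau-\lambda)$. The limiting variances of $W_N(t)$ and $L_N(t)$ are $\sigma^2/4$ times
$$p_\tau(1-p_\tau)\qquad\mbox{and}\qquad\{\phi(\tau+\lambda)-\phi(\tau-\lambda)\}^2.$$
If $p_0\ge1/2$, their maxima are $1/4$ and less than $1/(2\pi)$. Otherwise the ratio of the maxima is at least $\phi(\lambda)/\{4\lambda\phi(1)^2\}>2$. So the efficiency exceeds $\pi/2$ for every $\lambda$, and it tends to infinity as $\lambda\to0$.

For fixed alternatives we have the following.

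\begin{proposition}\label{fixed}
Assume (I) and $\hat\vt\to_P\vt_*$. Let $\delta_i$ and $\Psi_i$ be the conditional mean and second moment matrix of $y_i-X_i\beta_*$. Then, with all terms evaluated at $\vt_*$,
$$N^{-1/2}L_N^Q\to_P\frac{E\big[a_i^TQ_i\delta_i+\tr\{\diag(\dot a_i)Q_i\Psi_iB_i\}\big]}{E(n_i)}\quad\mbox{in }\HH.$$
If the limit is non-zero, then $P\{p^Q=1/(M+1)\}\to1$.
\end{proposition}

Given $\vt_*$, this drift depends on the law of the outcomes only through two moments, as it should for a test of functional form.

\section{Discussion and Conclusions}

The cusum process ordered by individual predictions is the sum of two parts. The linear-quadratic part carries all of its local information on the mean and covariance. The remainder is noise under normal errors, and under other errors it can produce a drift of order $\sqrt N$. Keeping only the first part gives tests of the functional form that do not need normality.

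Some limitations remain. Like $W_N$, the process $L_N$ does not detect every alternative. The strict efficiency gain is proved for single-level models as the level tends to zero; for other designs we have only the finite-sample comparison of Theorem \ref{unique}. Theorem \ref{general} needs identically distributed errors, and we have not verified (G4) for likelihood estimators when a factor has few levels. We report no simulations, so the small-sample size under non-normal errors remains to be studied.

\section*{Supplementary information}

\subsection*{S1. Preliminaries}

For an array $f\in\HH^N$ put $\|f\|^2=\sum_j\|f_j\|^2$. Then $\|Af\|\le\|A\|\|f\|$ for a real matrix $A$, and $\|\sum_jf_j\otimes f_j'\|_1\le\|f\|\|f'\|$. Fix an orthonormal basis of $\HH$, and let $\Pi_J$ project onto the orthogonal complement of its first $J$ elements.

\begin{lemma}\label{smooth}
On a fixed neighbourhood of $\Theta$, each partial derivative (of any order, including zero) of $B$, $V^{-1}$, $a_j$ and $\dot a_j$ is bounded in norm, uniformly in $j$ and $N$. There are constants $\eta_J\to0$ with $\|\Pi_Ja_j\|,\|\Pi_J\dot a_j\|\le\eta_J$. In particular, on $\Theta$,
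\begin{equation}\label{lip}
\|g(\vt)-g(\vt')\|\le C|\vt-\vt'|(\sqrt N+|\xi|),\qquad\|\Pi_Jg_j\|\le\eta_J(1+|u_j|).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $V$ is linear in $\vt$, $V\succeq cI$, and each first derivative satisfies $-CV\preceq\partial V\preceq CV$. Every derivative of $V^{-1}$ is a finite sum of products of $V^{-1/2}$ and matrices $V^{-1/2}(\partial V)V^{-1/2}$, so it is bounded. Next, $s_j^2=V_{jj}-2\sigma^2+\sigma^4(V^{-1})_{jj}$ is bounded with bounded derivatives by (D). Since $(V^{-1})_{jj}\ge1/V_{jj}$, we have $s_j^2\ge(V_{jj}-\sigma^2)^2/V_{jj}\ge c$. Finally, $a_j$ and $\dot a_j$ are values of two fixed smooth maps $\mathbb R\times(0,\infty)\to\HH$ at $(x_j^T\beta,s_j)$. These points stay in a compact set, whose images are compact in $\HH$.
\end{proof}

\begin{lemma}\label{plug}
Let $F_N(\vt)$ be smooth random functions with values in a separable Hilbert space. Suppose that $E\|\partial^\nu F_N(\vt)\|^2\le C$ on a fixed neighbourhood of $\Theta$ for $|\nu|\le\dim\vt+1$. Then $F_N(\hat\vt)-F_N(\vt_N)\to_P0$ whenever $\hat\vt,\vt_N\in\Theta$ and $\hat\vt-\vt_N\to_P0$.
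\end{lemma}

\begin{proof}
For a bounded neighbourhood $O$ of $\Theta$, Sobolev's inequality gives $\sup_\Theta f^2\le C\sum_{|\nu|\le\dim\vt}\int_O(\partial^\nu f)^2$. Apply it to each coordinate of $\nabla F_N$, sum, and take expectations. This gives $E\sup_\Theta\|\nabla F_N\|^2\le C$, and $\Theta$ is convex.
\end{proof}

We use two standard facts.

(F1) Let $F_N$ be centred random elements of $\HH$ with covariance operators $K_N$, such that $E\|F_N\|^2\le C$ and $E\|\Pi_JF_N\|^2\le C\eta_J^2$. Then $(F_N)$ is tight and $(K_N)$ is relatively compact in trace norm. If $K_N\to K$ in that norm, then $\mathcal N(0,K_N)\Rightarrow\mathcal N(0,K)$; see \citet[Section 1.8]{VW}. To prove $\dBL\{\mathcal L(F_N),\mathcal N(0,K_N)\}\to0$, we may therefore pass to a subsequence with $K_N\to K$ and check that $\langle F_N,f\rangle\Rightarrow\mathcal N(0,\langle Kf,f\rangle)$ for $f$ in a countable dense set.

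(F2) If $G$ is a non-zero tight centred Gaussian element and $T$ is a continuous norm, then $T(G)$ has a continuous distribution function. Indeed, $P\{T(G)\le x\}$ vanishes at $0$, and it is positive and log-concave for $x>0$ \citep{Bo}.

\subsection*{S2. Proof of Theorem \ref{fail}}

Condition on the design of one cluster and drop the index $i$. We have $Q\xi=Q\epsilon$, while $\chi$ is a function of $b$ and $(I-Q)\epsilon$. For normal errors these are independent, so $\mu_0\equiv0$. A subspace that contains the vector of ones and is closed under products consists of the vectors that are constant on the blocks of a partition. In that case $(I-Q)\epsilon$ is the vector of block means. Exchangeability gives $E\{Q\epsilon\mid(I-Q)\epsilon\}=0$, and again $\mu_0\equiv0$.

Now let the errors be non-normal. The normal law is determined by its moments, so there is a smallest $k\ge2$ with $\kappa_{k+1}\ne0$. Put $Y_j=x_j^T\beta_0+u_j$. The joint cumulant of $(Q\epsilon)_j$ and $\nu$ copies of $Y_j$ is $\kappa_{\nu+1}\sum_lQ_{jl}B_{jl}^\nu$. It vanishes for $\nu=0$, for $\nu=1$ by (\ref{orth}), and for $2\le\nu<k$. The moment-cumulant formula therefore gives
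$$\sum_jE\{(Q\epsilon)_jY_j^k\}=\kappa_{k+1}\sum_{j,l}Q_{jl}B_{jl}^k.$$
Since $B$ is positive semidefinite with image $\im Z$, we can write $B=\sum_\nu f_\nu f_\nu^T$ for a basis $(f_\nu)$ of $\im Z$. Then
$$\sum_{j,l}Q_{jl}B_{jl}^k=\sum_{\nu_1,\ldots,\nu_k}|Q(f_{\nu_1}\circ\cdots\circ f_{\nu_k})|^2.$$
This vanishes only if all $k$-fold products of vectors of $\im Z$ lie in $\im Z$. Taking $k-2$ factors equal to the vector of ones shows that $\im Z$ is then closed under products. If closure fails with positive probability, averaging over designs gives $\int t^k\,d\mu_0(t)\ne0$. Hence $\mu_0\not\equiv0$.

By right continuity we can then choose $t$ with $\mu_0(t)\ne0$ that is not an atom of any $Y_j$. Almost surely, $\chi_i(t)^TQ_i\xi_i$ is continuous in $\vt$ at $\vt_0$, and it is bounded by $C|\xi_i|$. Apply the law of large numbers to it and to its oscillation over small balls around $\vt_0$. Both residuals satisfy $|r-Q\xi|=o_P(\sqrt N)$, because $\hat\beta$ is consistent and $Q-R$ has bounded rank. Thus $N^{-1/2}W_N(t)\to_P\mu_0(t)/E(n_i)\ne0$.

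A resampled copy has the form $N^{-1/2}\sum_jr_j^m\hat\chi_j(t)$. Given the data, the ordering is fixed and $r^m$ is centred. The norm $\lambda$ of its conditional covariance matrix equals $\hat\kappa_2$ for rotations and is $O_P(1)\max_i|e_i|^2$ for sign-flips. In both cases $\lambda=O_P(\sqrt N)$. Splitting each partial sum into dyadic blocks (the Rademacher--Menshov argument) bounds the conditional second moment of the supremum by $C\lambda\log^2N=o_P(N)$. So each copy is $o_P(\sqrt N)$. \qed

\subsection*{S3. Proof of Theorem \ref{unique}}

Let $P$ be $Q$ or $R$, so that $r=P\xi$. Then $Er=0$ and $E(ru^T)=PVB=0$ by (\ref{orth}). This proves (i).

Under $E_{0,0}$, the vector $r$ is independent of $(I-P)\xi$, of which $u$ is a linear function. For a standard normal $\zeta$ we have $E\{\zeta I(\zeta\le\tau)\}=-\phi(\tau)$. Hence $\chi_j(t)-g_j(t)$ is orthogonal to $1$ and to $u_j$. Being a function of $u_j$, it is orthogonal to every affine function of $\xi$, by normal regression. Multiply $r_j\{\chi_j(t)-g_j(t)\}$ by a monomial of degree at most two in $r$ and $(I-P)\xi$. If the monomial has zero or two factors from $r$, the expectation vanishes by the symmetry of $r$. If it has one, the expectation vanishes by the orthogonality just shown. Therefore
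\begin{equation}\label{perp}
W^0(t)-L^0(t)\mbox{ is orthogonal to all polynomials in $\xi$ of degree at most two.}
\end{equation}
Each value of $L^0$ is such a polynomial, which gives (iv). The derivative of $E_{\delta,\Delta}f$ at zero is the covariance of $f$ with the score
\begin{equation}\label{score}
\delta^TV^{-1}\xi+\tfrac12\{\xi^TV^{-1}\Delta V^{-1}\xi-\tr(V^{-1}\Delta)\},
\end{equation}
so (\ref{perp}) also gives (ii).

For (iii) we use an argument of the type given by \citet{Ho}. Let $f$ satisfy (i), and let $\nu$ be a finitely supported signed measure that annihilates the polynomials of degree at most two. There is a finitely supported law $P_0$ with mean $0$ and covariance $V$ that charges every point of the support of $\nu$. To construct it, give those points a small mass. The remaining mass must then have a prescribed mean and a prescribed positive definite covariance, and $2N$ points suffice for this. For small $\eta>0$, $P_0+\eta\nu$ is a law with the same two moments, so $\int f\,d\nu=0$.

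A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $f$ is a polynomial of degree at most two. If $f$ also satisfies (ii), then $f-L^0(t)$ is orthogonal to the constants and to all scores (\ref{score}). These span the polynomials of degree at most two, so $f=L^0(t)$. \qed

\subsection*{S4. Proof of Theorem \ref{single}}

Let $F_N(\vt)=N^{-1/2}\sum_ig_i(\vt)^TQ_i\xi_i$. By (\ref{orth}), $E\{Q_i\xi_i\xi_i^TB_i(\vt)\}=\sigma_0^2Q_iB_i(\vt)=0$. So the summands are centred for \emph{every} $\vt$, and their derivatives are centred as well. By Lemma \ref{smooth} they are bounded in norm by $C(1+|\xi_i|^2)$. Lemma \ref{plug} gives $F_N(\hat\vt)=F_N(\vt_0)+o_P(1)$. The same lemma applies to $N^{-1/2}X^TV(\vt)^{-1}\xi$, and $\hat\Sigma-\Sigma\to_P0$ with $\Sigma\succeq cI$. Hence
$$\sqrt N(\hat\beta-\beta_0)=\Sigma^{-1}N^{-1/2}X^TV^{-1}\xi+o_P(1).$$
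By (\ref{lip}) and Chebyshev's inequality, $\hat\Gamma-\Gamma\to_P0$. Therefore
\begin{equation}\label{expand}
L_N^Q=F_N(\hat\vt)-\hat\Gamma^T\sqrt N(\hat\beta-\beta_0)=N^{-1/2}\sum_i\psi_i+o_P(1).
\end{equation}
The $\psi_i$ are independent and centred, with $\|\psi_i\|\le C(1+|\xi_i|^2)$ and $\|\Pi_J\psi_i\|\le C\eta_J(1+|\xi_i|^2)$. Uniform integrability gives Lindeberg's condition, and (F1) gives the first assertion.

Next, $\|\hat\psi_i-\psi_i\|\le o_P(1)(1+|\xi_i|^2)$ uniformly in $i$. So the conditional second moment of $L_N^{Q,m}-N^{-1/2}\sum_i\omega_i^m\psi_i$ is $o_P(1)$. Uniform integrability gives $\max_i\|\psi_i\|=o_P(\sqrt N)$. It also shows that $N^{-1}\sum_i|\xi_i|^4$ and $N^{-1}\sum_i\langle\psi_i,f\rangle^2$ differ from their means by $o_P(1)$. Every subsequence has a further one along which these statements hold almost surely, for $f$ in a countable dense set. Lindeberg's theorem and (F1), applied given the data, prove the second assertion.

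Along a subsequence with $K_N^Q\to K\ne0$, the observed process and its $M$ copies thus converge jointly to independent $\mathcal N(0,K)$ elements. By (F2) the limiting statistics have no ties, so the rank of the first is uniform. \qed

\subsection*{S5. Proof of Theorem \ref{general}}

Under normal errors, the direction of $Ry=R\epsilon$ is uniform on the unit sphere of $\im R$ and independent of $\{(I-R)y,|Ry|\}$. So $y,y^1,\ldots,y^M$ are exchangeable, which proves (i).

For (ii) we need a lemma. Its part (b) follows the martingale approach of \citet{KP}.

\begin{lemma}\label{lq}
Let $\epsilon$ satisfy (G1), let $\ell\in\mathbb R^N$, and let $A$ be an $N\times N$ matrix with diagonal $d$. Put $S=\ell^T\epsilon+\epsilon^TA\epsilon$.
\begin{itemize}
\item[(a)] $\var S=\kappa_2|\ell|^2+\kappa_2^2(\|A\|_F^2+\tr A^2)+2\kappa_3\ell^Td+\kappa_4|d|^2\le C(|\ell|^2+\|A\|_F^2)$.
\item[(b)] If $\|A\|\le C$, $\tr A=0$, $|\ell|^2\le CN$, $\max_j|\ell_j|=o(\sqrt N)$ and $N^{-1}\var S\to\tau^2$, then $N^{-1/2}S\Rightarrow\mathcal N(0,\tau^2)$.
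\item[(c)] If $\|A\|\le C$ and $k\in\{2,3,4\}$, then $\sum_j\{(A\epsilon)_j^k-E(A\epsilon)_j^k\}=o_P(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows by expanding the square.

For (b), let $U$ be the strictly lower triangular part of $A+A^T$. Its rows have bounded norms. Repeated halving of the index set writes $U$ as a sum of $\lceil\log_2N\rceil$ matrices, each made of submatrices of $A+A^T$ on disjoint rows and columns. So $\|U\|\le C\log N$. Now $S$ is the sum of the martingale differences
$$\ell_j\epsilon_j+d_j(\epsilon_j^2-\kappa_2)+(U\epsilon)_j\epsilon_j.$$
After division by $\sqrt N$, each of the three terms satisfies Lindeberg's condition: the first by the assumptions on $\ell$, the second because $|d_j|\le C$, and the third because its fourth moment is bounded. Hence so does their sum. The conditional variances add up to
$$\kappa_2|\ell+U\epsilon|^2+2\kappa_3d^T(\ell+U\epsilon)+(\kappa_4+2\kappa_2^2)|d|^2.$$
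This has mean $\var S$ and, by (a), variance $O(N\log^4N)$. The martingale central limit theorem gives (b).

For (c), let $\epsilon'$ be a centred entrywise truncation of $\epsilon$. The rows of $A$ have bounded norms, so H\"older's inequality gives $E|(A\epsilon)_j^k-(A\epsilon')_j^k|\le C\{E(\epsilon_1-\epsilon_1')^4\}^{1/4}$. We may therefore take the errors bounded. For independent bounded variables and a convex differentiable $f$, one has $\var f\le CE|\nabla f|^2$ \citep[Theorem 3.17]{BLM}. Apply this to $f=\sum_j\max\{\pm(A\epsilon)_j,0\}^k$. It gives $\var f\le C\sum_jE|(A\epsilon)_j|^{2k-2}\le CN$.
\end{proof}

\emph{Step 1: reduction to fixed $b$.} Let $\ell(\vt)=R\,E\{g(\vt)\mid b\}\in\HH^N$ for fixed $\vt$. By (G4), $\ell(\vt_N)=R\{a+\dot a\circ BZ(b-\gamma_N)\}$. The rows of $BZ$ have bounded norms, because $BZZ^TB\preceq CB(V-\sigma^2I)B\preceq CV$. Hence
$$\max_j\|\ell_j(\vt_N)\|\le C\rho_N(1+|\gamma_N|)+C\sqrt N\sup_\Theta\Lambda(\vt),$$
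where $\Lambda(\vt)=N^{-1/2}\max_j\sum_l|R_{jl}||z_l|$ and $z=B(\vt)Zb$. For any $\tau>0$,
$$\Lambda(\vt)\le\tau\rho_NN^{-1/2}+\Big\{N^{-1}\sum_lz_l^2I(|z_l|>\tau)\Big\}^{1/2}.$$
By (G2), centred truncation of the random effects writes $z_l$ as a variable with bounded fourth moment plus one with arbitrarily small variance. So the $z_l^2$ are uniformly integrable, and $\Lambda(\vt)\to_P0$ for each $\vt$. The function $\Lambda$ is Lipschitz with constant $C|Zb|/\sqrt N=O_P(1)$, so the convergence is uniform on $\Theta$.

Consequently there are sets of values of $b$, with probability arbitrarily close to one, on which uniformly
$$|Zb|^2\le CN,\qquad\max_j\|\ell_j(\vt_N)\|=o(\sqrt N),\qquad E(|\hat\vt-\vt_N|\mid b)\to0.$$
Under the last assumption of the theorem we may add $\tr K_N^R\ge c$. It suffices to prove the assertions along an arbitrary deterministic sequence of values of $b$ from these sets. We fix one.

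\emph{Step 2: the Gaussian approximation.} Let $F_N(\vt)=N^{-1/2}\epsilon^TRg(\vt)$, so that $L_N^R=F_N(\hat\vt)$. A superscript $f$ denotes the entrywise inner product with $f\in\HH$. Then
$$\sqrt N\langle F_N,f\rangle=\epsilon^T\ell^f+\epsilon^TA_f\epsilon,\qquad A_f=R\diag(\dot a^f)B.$$
Since $BR=0$, we have $\tr A_f=0$ and $A_f^2=0$ for every $\vt$. In particular $F_N$ and its derivatives are centred. Also $\|R\diag(x)B'\|_F\le|x|\,\|B'\|$ for any vector $x$ and matrix $B'$. Summing the bound of Lemma \ref{lq}(a) over the basis of $\HH$ and using Lemma \ref{smooth} gives
$$E\|\partial^\nu F_N\|^2\le C,\qquad E\|\Pi_JF_N\|^2\le C\eta_J^2.$$
By Lemma \ref{plug}, $L_N^R=F_N(\vt_N)+o_P(1)$. Lemma \ref{lq}(b) and (F1) prove the first assertion.

\emph{Step 3: the cumulants.} By (G3) and Jensen's inequality, the three denominators are at least $cN$. We have $Er_j^2=\kappa_2R_{jj}$ and $Er_j^4=3\kappa_2^2R_{jj}^2+\kappa_4\sum_lR_{jl}^4$. So Lemma \ref{lq}(c) shows that $\hat\kappa_2$ and $\hat\kappa_4$ are consistent.

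Let $x=Zb+X(\beta_0-\beta_N)$, a fixed vector with $|x|^2\le CN$. Then $|e-\epsilon-x|=o_P(\sqrt N)$. By the Cauchy--Schwarz inequality, the numerator of $\hat\kappa_3$ is
$$\sum_jr_j^2\epsilon_j-\kappa_2\sum_jR_{jj}\epsilon_j+\sum_j(r_j^2-\kappa_2R_{jj})x_j+o_P(N).$$
The second and third sums are centred with variance $O(N)$, by Lemma \ref{lq}(a). For the first, use $6r_j^2\epsilon_j=(r_j+\epsilon_j)^3-(r_j-\epsilon_j)^3-2\epsilon_j^3$ and Lemma \ref{lq}(c). It equals its mean $\kappa_3\sum_jR_{jj}^2$ up to $o_P(N)$. So $\hat\kappa_3$ is consistent.

\emph{Step 4: the covariance.} Let $v=Rg$ and $d=(R\circ B)\dot a$, both at $\vt_N$. Lemma \ref{smooth} and Schur's inequality $\|R\circ B'\|\le\|R\|\|B'\|$ give
$$\|\hat v-v\|+\|\hat d-d\|=o_P(\sqrt N),\qquad\|v\|+\|d\|=O_P(\sqrt N),$$
and $\|\Pi_Jv\|+\|\Pi_Jd\|\le\eta_JO_P(\sqrt N)$ uniformly in $J$. Trace norm convergence therefore reduces to convergence of the quadratic forms at each fixed $f$. Now $v^f=\ell^f+A_f\epsilon$, and $d^f$ is the diagonal of $A_f$. By Lemma \ref{lq}(a),
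$$|v^f|^2=|\ell^f|^2+\kappa_2\|A_f\|_F^2+O_P(\sqrt N),\qquad(v^f)^Td^f=(\ell^f)^Td^f+O_P(\sqrt N).$$
Comparing with the variance formula, in which $\tr A_f^2=0$, gives $\|\hat K-K_N^R\|_1\to_P0$. Since $K_N^R\succeq0$, the negative part of $\hat K$ has trace at most $\|\hat K-K_N^R\|_1$. This proves the second assertion.

The same computation shows that $\kappa_2N^{-1}\sum_j\hat v_j\otimes\hat v_j-K_N'\to_P0$ in trace norm, where $K_N'=\kappa_2N^{-1}\sum_jE(v_j\otimes v_j)$. The sequence $(K_N')$ is relatively compact by the same tail bound, and Lemma \ref{lq}(a) gives $K_N^R\preceq CK_N'$.

\emph{Step 5: the rotations.} Pass to a subsequence with $K_N^R\to K\ne0$ and $K_N'\to K'$. Then $K'\ne0$. Replacing $y$ by $y^m$ leaves $\hat\vt,\hat g,\hat v,\hat d$ and $\hat\kappa_2$ unchanged. It replaces $r$ by $\lambda_mR\zeta^m$, where $\lambda_m^2=|Ry|^2/|R\zeta^m|^2\to_P\kappa_2$. The rotated process is thus $\lambda_mN^{-1/2}\sum_j\zeta_j^m\hat v_j$. By Step 4 its conditional law tends in probability to $\mathcal N(0,K')$. So the observed and rotated processes converge jointly to independent elements with laws $\mathcal N(0,K),\mathcal N(0,K'),\ldots,\mathcal N(0,K')$.

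Repeat Step 3 with the normal errors $\sqrt{\kappa_2}\,\zeta^m$. Now $e$ is replaced by $x+\lambda_mR\zeta^m$, where $x=(I-R)y-X\hat\beta$ is independent of $\zeta^m$ and $|x|^2=O_P(N)$, and $E(R\zeta^m)_j^3=0$. Hence the rotated $\hat\kappa_3$ and $\hat\kappa_4$ tend to zero, and the rotated $\hat K_+$ tends to $K'$.

By (F1), (F2) and P\'olya's theorem, the distribution functions that define $q(y)$ and $q(y^m)$ converge uniformly, in probability, to those of $T$ under $\mathcal N(0,K)$ and $\mathcal N(0,K')$. So $q(y),q(y^1),\ldots,q(y^M)$ converge jointly to independent uniform variables. Both limits in the theorem follow. \qed

\subsection*{S6. Proofs of Theorem \ref{power} and Proposition \ref{fixed}}

Under (I), $N/n\to E(n_i)$, the quantities $\Gamma$ and $\Sigma$ converge, and the argument of Section S4 applies unconditionally. Also $Ry=Q\xi-QX(X^TQX)^+X^TQ\xi$. The matrices $(X^TQX/N)^+$ converge, because the null space of $E(X_i^TQ_iX_i)$ lies almost surely in that of $X^TQX$. So under $H_0$ both residuals have the form
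$$r=Q\xi-QX\tilde\gamma,\qquad\sqrt N\tilde\gamma=N^{-1/2}\sum_iC_i\xi_i+o_P(1),$$
where $C_i$ is a bounded function of $\mathcal X_i$. For either residual, (\ref{expand}) then holds with i.i.d.\ summands $\psi_i=g_i^TQ_i\xi_i-\Gamma^TC_i\xi_i$, where $\Gamma$ now denotes its limit. They are polynomials of degree at most two in $\xi_i$.

\emph{Part (i).} First let $h=0$. Fix a cluster size and multiply the inequality $x_j^T\beta+u_j\le t$ by $\det V_i>0$. It becomes a polynomial inequality of bounded degree in the entries of $(X_i,Z_i,y_i)$. These sets, indexed by $(t,\vt)$, therefore form a Vapnik--Chervonenkis class. It follows that the classes of functions $\chi_i^TQ_i\xi_i$ and $\chi_i^TQ_iX_i$ are Donsker \citep[Sections 2.5, 2.6 and 2.10]{VW}.

The functions in the first class are centred for all $(t,\vt)$, by normality and (\ref{orth}). Both classes are $L^2$-continuous at $\vt_0$, uniformly in $t$. This is because the predictions at $\vt_0$ have bounded conditional densities and change by at most $C|\vt-\vt_0|(1+|\xi_i|)$. Since $E(\chi_i\mid\mathcal X_i)=a_i$ at $\vt_0$, the coefficient of $\sqrt N\tilde\gamma$ has the same limit in $W_N$ as in $L_N$. Hence, uniformly in $t$,
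$$W_N-L_N=N^{-1/2}\sum_i(\chi_i-g_i)^TQ_i\xi_i+o_P(1),$$
with the summands evaluated at $\vt_0$.

By Taylor expansion, the log-likelihood ratio of (\ref{local}) is $hn^{-1/2}\sum_iS_i-\frac12h^2E(S_i^2)+o_P(1)$, where $S_i$ is the score (\ref{score}) of cluster $i$. By (\ref{perp}), the summands of $W_N-L_N$ are uncorrelated with $\psi_i$ and with $S_i$. So their Gaussian limit $G^\perp$ is independent of the joint limit of $L_N$ and the log-likelihood ratio. Le Cam's third lemma gives (i), with $\mu=\{E(n_i)\}^{-1/2}E(\psi_iS_i)$.

\emph{Part (ii).} A bounded centred Gaussian process $F$ with maximal variance $\tau^2>0$ satisfies $x^{-2}\log P(\|F\|_\infty>x)\to-1/(2\tau^2)$ as $x\to\infty$ \citep{MS}. Its critical value therefore satisfies $c_\alpha^2\sim2\tau^2\log(1/\alpha)$. Since $\big|\|F+h\mu\|_\infty-h\|\mu\|_\infty\big|\le\|F\|_\infty$, the smallest $h$ with power $\gamma$ satisfies $h\|\mu\|_\infty=c_\alpha+O(1)$. Taking $F=G$ and $F=G+G^\perp$ gives the formula. Here $G\ne0$ because $\mu\ne0$.

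The function $\var G(t)$ is continuous and vanishes at $\pm\infty$, since $Q_i$ annihilates the vector of ones. So it attains its positive maximum at some $t$. Suppose that
$$\var G^\perp(t)=\sigma_0^2E|Q_i\{\chi_i(t)-g_i(t)\}|^2/E(n_i)=0.$$
Given the design, $Q_i\chi_i(t)$ takes finitely many values and equals the normal vector $Q_ig_i(t)$. So both are constant. The vector $u_i$ has full support in $\im Z_i$, which contains the vector of ones. Hence $\chi_i(t)=0$ with positive probability, and the constant is zero. Then $Q_ig_i(t)=0$, $Q_ia_i(t)=0$ and $\Gamma(t)=0$. This gives $\var G(t)=0$, a contradiction. The ratio thus exceeds one.

\emph{Part (iii).} Generate a simulated cluster as $X_i\beta+Z_iD^{1/2}\zeta_i'+\sigma\zeta_i$ at $\vt=\hat\vt$, where $D$ is the block of $\mathcal D$ and $\zeta_i,\zeta_i'$ are standard normal. For each fixed $\vt$, the added process is a normalized sum of i.i.d.\ functions of $(\mathcal X_i,\zeta_i,\zeta_i')$ that are centred given $\mathcal X_i$. We may replace $\hat\vt$ by $\vt_0$, using the argument of part (i) for the indicators and Lemma \ref{plug} for the smooth terms. This uses only the consistency of $\hat\vt$, whatever the law of the data.

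Given the designs, the resulting sums are independent of one another, of the data and of the signs. By the joint central limit theorem, under $H_0$ the $M+1$ modified processes converge to i.i.d.\ non-zero Gaussian processes. Then (F2) gives the size. Under (\ref{local}), each of these limits has the law of $G+G^\perp$, except that Le Cam's third lemma shifts the first by $h\mu$. By (i), this is also the joint limit of $W_N^Q$ and $M$ independent draws from its limiting null law. \qed

\emph{Proposition \ref{fixed}.} Lemma \ref{smooth} allows us to replace $\hat\vt$ by $\vt_*$ in $N^{-1}\sum_i\hat g_i^TQ_ie_i$. The law of large numbers in $\HH$ then gives the stated limit. The conditional second moment of a sign-flipped copy is $N^{-1}\sum_i\|\hat\psi_i\|^2=O_P(1)$, whereas $T(L_N^Q)\to_P\infty$ if the limit is non-zero. \qed

\end{document}
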